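# Core Sets for Minimum Volume Enclosing Ellipsoids by Averaging Two Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a set of $n$ points that affinely spans $\mathbb R^d$, and let $0<\epsilon\le1$. A theorem of Kumar and Yıldırım gives a subset of $\alpha=\mathcal O(d\log d+d/\epsilon)$ points whose minimum volume enclosing ellipsoid, dilated by $1+\epsilon$, contains $S$. It also gives an algorithm using $\mathcal O(nd^2\alpha+\alpha^{4.5}\log\frac\alpha\epsilon)$ real-number operations. This note derives the theorem from one elementary inequality, a quantitative form of the uniqueness of the Löwner ellipsoid. The proof needs no dual problem, no John's theorem and no halving of $\epsilon$. Khachiyan's solver remains the algorithm's subroutine, and its published running time is used only to count operations.

## Introduction

**The MVEE Problem:** Among all ellipsoids containing a finite set $S\subset\mathbb R^d$, find the one of least volume, denoted $\mathrm{MVEE}(S)$.

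**Remarks:**

- Kumar and Yıldırım [1] solve the problem on a small subset, add the farthest point of $S$, and repeat. Their main theorem bounds the size of the final subset and the total work.
- This note reproves both bounds. The proof also accounts for the error made in each subproblem.

## Previous Work

- **The original proof** [1] lifts $S$ to $\mathbb R^{d+1}$ and constructs feasible solutions of a dual problem. Its initialization combines a volume approximation algorithm with John's theorem. It first obtains size $\mathcal O(d\log d/\epsilon^2)$ and then refines this by repeatedly halving $\epsilon$.
- **First-order methods** (Khachiyan [2]; Kumar and Yıldırım [3]; Todd and Yıldırım [4]; Todd [5]) also work on the lifted dual. They reach size $\mathcal O(d\log\log d+d/\epsilon)$ for a weaker kind of core set, which only has to preserve the optimal volume within $(1+\epsilon)^d$.
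- **Local search** (Bhaskara, Mahabadi and Vakilian [6]) gives a short proof of the smaller size $\mathcal O(d/\epsilon)$, again for the volume notion. It uses a reduction to symmetric sets, a determinant exchange formula and Lagrangian duality. Its bound of $\mathcal O(d\epsilon^{-2}\log(d/\epsilon))$ exchanges does not yield the running time of [1].

The following ideas are borrowed.

- Passing to an ellipsoid between two given ones is the classical uniqueness argument of Danzer, Laugwitz and Lenz [7]. See also Welzl [8] and Weber and Schröcker [9].
- Homogeneous coordinates are standard in this subject [2, 5]. So is greedy volume maximization [6, 10], used here for initialization.
- Bounding the progress of a step in terms of the remaining gap follows Khachiyan [2] and, for balls, Bădoiu and Clarkson [11].

## Motivation

- The proofs above attach weights to the points, estimate a dual objective, and translate the result back to ellipsoids in $\mathbb R^d$.
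- Lemma 1 below makes this detour unnecessary. It compares any two ellipsoids containing a set. They need not be optimal or concentric.
- One application of it shows that each step increases the volume. A second shows that an approximate solution of the last subproblem certifies a core set.

## Preliminaries

- **Assumption:** $S$ consists of $n$ points and its affine hull is $\mathbb R^d$.
- An ellipsoid is a set $E=\{x:q_E(x)\le1\}$, where $q_E(x)=(x-c)^TQ(x-c)$ and $Q$ is symmetric positive definite. Its dilate by $r$ about $c$ is written $rE$.
- Volume is scaled so that $\operatorname{vol}E=(\det Q)^{-1/2}$. For a finite, affinely spanning set $X$, put
$$v(X)=\log\operatorname{vol}\mathrm{MVEE}(X).$$
- The position of a point relative to $E$ is measured by
$$h_E(x)=\log\frac{1+q_E(x)}2 .$$
For $s\ge0$, the inequalities $1+s+s^2/2\le e^s$ and $\sqrt q\le(1+q)/2$ give
$$x\in(1+s)E\ \Longrightarrow\ h_E(x)\le s\ \Longrightarrow\ x\in e^sE. \tag{1}$$
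- Write $\hat x=(x,1)$. For $a>0$, a unique symmetric matrix $A$ satisfies $\hat x^TA\hat x=a+q_E(x)$ for all $x$. Call it *the matrix of* $a+q_E$. Its quadratic form is $(x,z)\mapsto az^2+(x-zc)^TQ(x-zc)$, a shear of the block diagonal form with blocks $Q$ and $a$. Hence $A$ is positive definite and
$$\det A=a/(\operatorname{vol}E)^2. \tag{2}$$
- The function $\psi(t)=t^2/(4t+8)$ is strictly increasing on $[0,\infty)$.

## Core Sets

The definitions are those of [1].

- A *$(1+\epsilon)$-approximation* is an ellipsoid that contains $S$ and has volume at most $(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(S)$.
- A *core set* is a subset $X\subseteq S$ with $S\subseteq(1+\epsilon)\,\mathrm{MVEE}(X)$.

## A Snapshot of Main Results

For $S$ as above and every $\epsilon\in(0,1]$:

- $S$ has a core set of size
$$\alpha=\mathcal O\!\left(d\log\log(3d)+\frac d\epsilon\right),$$
which is within the bound $\mathcal O(d\log d+d/\epsilon)$ of [1].
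- Such a core set and a $(1+\epsilon)$-approximation can be found with
$$\mathcal O\!\left(nd^2\alpha+\alpha^{4.5}\log\frac\alpha\epsilon\right)$$
operations in the real-number model.

## Averaging Two Ellipsoids

**Lemma 1.** *Let the ellipsoids $E$ and $F$ contain a finite, affinely spanning set $X\subset\mathbb R^d$. Then, for every $p\in\mathbb R^d$,*
$$\log\operatorname{vol}E+\log\operatorname{vol}F-2v(X)\ \ge\ \psi\big(|h_E(p)-h_F(p)|\big).$$

**Proof.** By symmetry, assume $t:=h_E(p)-h_F(p)\ge0$. Complete the square to write
$$\tfrac12(q_E+q_F)=m+q_G$$
with $G$ an ellipsoid and $m\ge0$. On $X$ we have $q_G\le1-m$. Since $X$ has more than one point, $m<1$ and $X\subseteq\sqrt{1-m}\,G$.

Let $A$ and $B$ be the matrices of $1+q_E$ and $1+q_F$. Then $(A+B)/2$ is the matrix of $1+m+q_G$, so (2) gives
$$e^{2v(X)}\det\frac{A+B}2\le(1-m)^d(1+m)\le1 .$$
Let $\lambda_1,\dots,\lambda_{d+1}$ be the eigenvalues of $B^{-1/2}AB^{-1/2}$. By (2) again,
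$$\frac{\operatorname{vol}E\cdot\operatorname{vol}F}{e^{2v(X)}}\ \ge\ \frac{\det\frac{A+B}2}{\sqrt{\det A\det B}}\ =\ \prod_{i=1}^{d+1}\frac{1+\lambda_i}{2\sqrt{\lambda_i}} .$$
Each factor equals $\cosh(\frac12\log\lambda_i)\ge1$. The largest eigenvalue is at least $\hat p^TA\hat p/\hat p^TB\hat p=e^t$. Hence the product is at least $\cosh(t/2)$.

Finally, $\tanh(s/2)=1-2/(e^s+1)\ge s/(s+2)$ for $s\ge0$, so
$$\log\cosh\frac t2=\frac12\int_0^t\tanh\frac s2\,ds\ \ge\ \frac12\int_0^t\frac{s\,ds}{t+2}=\psi(t).\qquad\blacksquare$$

## Algorithm 1

This is the algorithm of [1], with the accuracy of the subproblems made explicit.

```
Input: S, a parameter η ∈ (0,1], an affinely spanning subset X_0 ⊆ S
δ ← ψ(η)/2
for k = 0, 1, 2, ...
    find an ellipsoid E_k ⊇ X_k with vol E_k ≤ (1+δ) vol MVEE(X_k)
    b_k ← a point of S that maximizes q_{E_k}
    if b_k ∈ (1+2η)E_k, return X_k and (1+2η)E_k
    X_{k+1} ← X_k ∪ {b_k}
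```

Note that $\eta^2/24\le\delta\le\eta$ and $\log\operatorname{vol}E_k\le v(X_k)+\delta$.

## Analysis of Algorithm 1

- A greedy simplex makes the initial gap $v(S)-v(X_0)$ small (Lemma 2).
- The number $h_{E_k}(b_k)$ controls both the progress of step $k$ and the remaining gap (Theorem 2).
- One integral then counts the steps (Theorem 3).

## Initialization

**Lemma 2.** *In $\mathcal O(nd^2)$ operations one can find an affinely spanning set $X_0\subseteq S$ of $d+1$ points with*
$$v(S)-v(X_0)\le d\log(2d^{3/2}).$$

**Proof.** Choose any $a_0\in S$. For $i=1,\dots,d$, let $a_i$ be a point of $S$ farthest from the affine hull of $a_0,\dots,a_{i-1}$, at distance $\ell_i>0$. Put $X_0=\{a_0,\dots,a_d\}$. Let $u_1,\dots,u_d$ be the Gram–Schmidt orthonormalization of the vectors $a_i-a_0$. If the orthogonal residuals of all $p-a_0$, $p\in S$, are maintained, each round costs $\mathcal O(nd)$.

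Every $p\in S$ satisfies $|u_i^T(p-a_0)|\le\ell_i$ for all $i$. So $S$ lies in the ellipsoid with center $a_0$ and semiaxes $\sqrt d\,\ell_iu_i$, whose Lebesgue measure is at most $(2\sqrt d)^d\prod_i\ell_i$. On the other hand, $\mathrm{MVEE}(X_0)$ contains a simplex of measure $\prod_i\ell_i/d!$. The ratio is at most $(2\sqrt d)^d\,d!\le(2d^{3/2})^d$. $\blacksquare$

## Subproblems

**Theorem 1** (Khachiyan [2]). *Let $X$ consist of $N$ points that affinely span $\mathbb R^d$, and let $0<\delta<1$. An ellipsoid $E\supseteq X$ with $\operatorname{vol}E\le(1+\delta)\operatorname{vol}\mathrm{MVEE}(X)$ can be computed with $\mathcal O(N^{3.5}\log(N/\delta))$ operations in the real-number model.*

**Remark:** This is the subroutine prescribed in [1]. It enters only in the last paragraph of the proof of Theorem 4. The iteration bound and the existence of the core set do not depend on it.

## Expansion

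**Theorem 2.** *Suppose that Algorithm 1 does not stop at step $k$, and put $t_k=h_{E_k}(b_k)$. Then*
$$t_k>\eta,\qquad v(X_{k+1})-v(X_k)\ge\tfrac12\psi(t_k),\qquad v(S)-v(X_k)\le2d\,t_k .$$

**Proof.** Since $e^\eta\le1+2\eta$, the point $b_k$ lies outside $e^\eta E_k$. Thus $t_k>\eta$ by (1).

Apply Lemma 1 with $X=X_k$, $E=E_k$, $F=\mathrm{MVEE}(X_{k+1})$ and $p=b_k$. Since $h_F(b_k)\le0$,
$$v(X_{k+1})-v(X_k)\ge\psi(t_k)-\delta\ge\tfrac12\psi(t_k).$$

The point $b_k$ maximizes $h_{E_k}$ over $S$, so $S\subseteq e^{t_k}E_k$ by (1). Comparing volumes gives $v(S)-v(X_k)\le d\,t_k+\delta\le2d\,t_k$. $\blacksquare$

## Core Set Size

**Theorem 3.** *If $v(S)-v(X_0)\le dL$, then Algorithm 1 stops after adding at most*
$$24\,d\log(1+L)+168\,d/\eta$$
*points.*

**Proof.** Define
$$y_k=\frac13\left(\eta+\frac{v(S)-v(X_k)}d\right)\in\left[\frac\eta3,\ \frac{\eta+L}3\right].$$
If step $k$ adds a point, Theorem 2 gives $y_k\le t_k$ and
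$$y_k-y_{k+1}\ge\frac{\psi(t_k)}{6d}\ge\frac{\psi(y_k)}{6d}.$$
Since $\psi$ is increasing, the integral of $1/\psi$ over $[y_{k+1},y_k]$ is at least $1/(6d)$. These intervals have disjoint interiors, so their number is at most
$$6d\int_{\eta/3}^{(\eta+L)/3}\left(\frac4y+\frac8{y^2}\right)dy\ \le\ 24\,d\log\left(1+\frac L\eta\right)+\frac{144\,d}\eta .$$
To finish, use $\log(1+L/\eta)\le\log(1+L)+1/\eta$. $\blacksquare$

**Remark:** With exact subproblems and $\eta=\epsilon/2$, the iterations are exactly those of Algorithm 1 in [1], and the stopping test is the definition of a core set. Theorem 3 therefore covers that algorithm too, from any start with volume ratio $(2d)^{\mathcal O(d)}$.

## Complexity Result

**Theorem 4.** *Let $S$ be a set of $n$ points that affinely spans $\mathbb R^d$, and let $0<\epsilon\le1$. Run Algorithm 1 with $\eta=\epsilon/6$ and the set $X_0$ of Lemma 2. It returns a $(1+\epsilon)$-approximation and a core set $X$ of size*
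$$\alpha=\mathcal O\big(d\log\log(3d)+d/\epsilon\big).$$
*With Khachiyan's subroutine, it uses $\mathcal O(nd^2\alpha+\alpha^{4.5}\log(\alpha/\epsilon))$ operations in the real-number model.*

**Proof.** The size bound is Theorem 3 with $L=\log(2d^{3/2})$. Let $E$ be the last ellipsoid $E_k$, so that $S\subseteq(1+2\eta)E$. Note that $e^{3\eta}=e^{\epsilon/2}\le1+\epsilon$.

*Approximation.* The returned ellipsoid has volume at most
$$(1+2\eta)^d(1+\delta)\,e^{v(X)}\le e^{3\eta d}e^{v(S)}\le(1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(S).$$

*Core set.* Apply Lemma 1 to $E$ and $F=\mathrm{MVEE}(X)$. For every $p$,
$$\psi\big(|h_E(p)-h_F(p)|\big)\le\delta<\psi(\eta),$$
so $h_F\le h_E+\eta$ everywhere. By (1), $h_E\le2\eta$ on $S$. Hence $h_F\le3\eta$ on $S$, and (1) gives
$$S\subseteq e^{3\eta}F\subseteq(1+\epsilon)\,\mathrm{MVEE}(X).$$

*Operations.* Initialization costs $\mathcal O(nd^2)$, and there are at most $\alpha$ iterations. Each takes $\mathcal O(nd^2)$ operations to find $b_k$. By Theorem 1 and $\delta\ge\eta^2/24$, each takes $\mathcal O(\alpha^{3.5}\log(\alpha/\epsilon))$ operations to find $E_k$. $\blacksquare$

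## Conclusions and Future Directions

- The core set theorem of [1] follows from averaging two quadratic functions, a greedy simplex and one integral.
- The same averaging inequality handles inexact subproblems, so the containment holds for the exact Löwner ellipsoid of the returned subset.
- The constants have not been optimized.
- The volume core sets of [6] have size $\mathcal O(d/\epsilon)$. Does Algorithm 1, started from the greedy simplex, always stop within $\mathcal O(d/\epsilon)$ steps?

## References

1. E. A. Yıldırım (joint work with P. Kumar), *Approximate Minimum Volume Enclosing Ellipsoids Using Core Sets*, talk slides, SUNY Stony Brook.
2. L. G. Khachiyan, Rounding of polytopes in the real number model of computation, *Math. Oper. Res.* 21 (1996), 307–320.
3. P. Kumar and E. A. Yıldırım, Minimum-volume enclosing ellipsoids and core sets, *J. Optim. Theory Appl.* 126 (2005), 1–21.
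4. M. J. Todd and E. A. Yıldırım, On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids, *Discrete Appl. Math.* 155 (2007), 1731–1744.
5. M. J. Todd, *Minimum-Volume Ellipsoids: Theory and Algorithms*, SIAM, 2016.
6. A. Bhaskara, S. Mahabadi and A. Vakilian, Tight bounds for volumetric spanners and applications, arXiv:2310.00175 (2023).
7. L. Danzer, D. Laugwitz and H. Lenz, Über das Löwnersche Ellipsoid und sein Analogon unter den einem Eikörper einbeschriebenen Ellipsoiden, *Arch. Math.* 8 (1957), 214–219.
8. E. Welzl, Smallest enclosing disks (balls and ellipsoids), in *New Results and New Trends in Computer Science*, LNCS 555 (1991), 359–370.
9. M. J. Weber and H.-P. Schröcker, Davis' convexity theorem and extremal ellipsoids, arXiv:0907.1158 (2009).
10. A. Çivril and M. Magdon-Ismail, On selecting a maximum volume sub-matrix of a matrix and related problems, *Theoret. Comput. Sci.* 410 (2009), 4801–4811.
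11. M. Bădoiu and K. L. Clarkson, Smaller core-sets for balls, *Proc. SODA* (2003), 801–802.
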